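\documentclass[]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem*{thm}{Theorem}
\newtheorem*{lemma}{Lemma}

\DeclareMathOperator{\Imn}{Im}

\begin{document}

\title[]{An Elementary Proof of Steinerberger's Stability Estimate for Fourier Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Phase Retrieval, Stability, Fourier Transform}
\subjclass[2010]{42A63, 42B10}

\begin{abstract} Steinerberger bounded the $L^2$ distance between two functions in terms of the distance between their Fourier magnitudes, their $L^p$ distance for some $1 \leq p < 2$, and a term that detects translations. We give a short proof of this estimate, with smaller constants, from Plancherel's theorem and the triangle inequality. It needs neither the Hausdorff--Young inequality nor any interpolation theorem.
\end{abstract}

\maketitle

\section{Introduction and Results}
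\subsection{Introduction} The Fourier phase retrieval problem asks how much of a function $f$ is determined by $|\widehat{f}|$. It comes from crystallography and optics, and its mathematical study goes back to \cite{akut, hof, walther}; we refer to Grohs, Koppensteiner \& Rathmair \cite{grohs} for a survey. Since the phase of $\widehat{f}$ can be changed at will, stability requires some additional information. Steinerberger \cite{steinerberger} showed that closeness in $L^p$ with $p<2$ is such information, provided one also measures the component of $\widehat{g}$ perpendicular to $\widehat{f}$,
$$ J(\xi) = \Imn \frac{\overline{\widehat{f}(\xi)}}{|\widehat{f}(\xi)|}\, \widehat{g}(\xi).$$
This is the direction in which a small translation of $f$ moves $\widehat{f}(\xi)$. We set $J=0$ wherever $\widehat{f}$ vanishes, the convention under which the estimates below are strongest. We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb{R}^n)$ and normalize the Fourier transform so that
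\begin{equation}\label{eq:basic}
\|\widehat{u}\|_2 = \|u\|_2 \qquad \mbox{and} \qquad \|\widehat{u}\|_{\infty} \leq \|u\|_1.
\end{equation}

\begin{thm}[Steinerberger \cite{steinerberger}] Let $1 \leq p<2$, $f \in L^p \cap L^2$, $g \in L^1 \cap L^2$ and $\varepsilon = \|f-g\|_p$. Then
\begin{equation}\label{eq:old}
\|f-g\|_2 \leq 2 \big\| |\widehat{f}| - |\widehat{g}| \big\|_2 + 2\|J\|_2 + \bigg( 8\int_{|\widehat{f}| \leq 10 \varepsilon} |\widehat{f}|^2 \, d\xi \bigg)^{1/2} + \varepsilon,
\end{equation}
and the final summand $\varepsilon$ is absent if $p=1$.
\end{thm}

The terms involving $\varepsilon$ make up the function $h_f(\varepsilon)$ of \cite{steinerberger}. In the arXiv version the theorem is printed with $\|J\|_2^2$ in place of $\|J\|_2$. This is a misprint: \eqref{eq:old} is what is proved and used there, and the inequality with the square is false (see \S \ref{sec:square}).

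The only earlier proof of \eqref{eq:old} that we know is the original one. It combines a quadratic inequality for complex numbers, verified by squaring and factoring, with H\"older's inequality, a bound on the measure of a level set and two applications of the Hausdorff--Young inequality. The closest later work is by Railo \cite{railo}, who uses H\"older and Hausdorff--Young to obtain related estimates in Sobolev spaces without $J$. These improve on the corollary of \eqref{eq:old} for band-limited $f$ given in \cite{steinerberger}. They do not contain \eqref{eq:old}: in Lebesgue spaces their constant is a power of the measure of $\operatorname{supp} \widehat{f} \cap \operatorname{supp} \widehat{g}$, which may be infinite. Our purpose is to derive all of \eqref{eq:old} directly from \eqref{eq:basic}.

\section{The Result}
\subsection{The simplest case.} Suppose that $p=1$ and that $\widehat{f}$ and $\widehat{g}$ are real-valued. Then $|\widehat{f} - \widehat{g}| = ||\widehat{f}| - |\widehat{g}||$ except where the signs are opposite, and there the two sides differ by at most $2|\widehat{f}|$. Opposite signs force $|\widehat{f}| \leq |\widehat{f} - \widehat{g}| \leq \varepsilon$. Hence
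$$ \|f-g\|_2 \leq \big\| |\widehat{f}| - |\widehat{g}| \big\|_2 + 2\bigg( \int_{|\widehat{f}| \leq \varepsilon} |\widehat{f}|^2 \, d\xi \bigg)^{1/2}.$$
The $L^1$ distance was used only to determine a sign. We will use it in the same way in the complex case.

\subsection{The General Result.} We prove the following form of the estimate.

\begin{thm} Let $1 \leq p < 2$ and let $f,g \in L^2(\mathbb{R}^n)$ satisfy $\varepsilon = \|f-g\|_p < \infty$. Then
\begin{equation}\label{eq:new}
\|f-g\|_2 \leq \big\| |\widehat{f}| - |\widehat{g}| \big\|_2 + \sqrt{2}\, \|J\|_2 + 2\bigg( \int_{|\widehat{f}| \leq 2 \varepsilon} |\widehat{f}|^2 \, d\xi \bigg)^{1/2} + \varepsilon,
\end{equation}
and the final summand $\varepsilon$ is absent if $p=1$.
\end{thm}

This contains Steinerberger's theorem, because $L^1 \cap L^2 \subset L^p$ and each term on the right of \eqref{eq:new} is at most the corresponding term of \eqref{eq:old}. For $p=1$ there is equality both when $f=0$ and when $g=-f$, so the coefficients of the first and third terms cannot be lowered.

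\subsection{Main Idea and Extensions.} Rotate the complex plane so that $\widehat{f}(\xi)$ becomes a positive number $a$ and $\widehat{g}(\xi)$ becomes $z$. We travel from $z$ to $a$ by way of $|z|$ (see Fig.~1). The second leg is the difference of the magnitudes. The first has length at most $\sqrt{2}\,|\Imn z|$ whenever $z$ lies in the right half-plane. This observation replaces the quadratic inequality \cite[Lemma 1]{steinerberger}.

\begin{figure}[h!]
\centering
\begin{tikzpicture}[scale=0.85]
\draw [->] (-0.6,0) -- (5.2,0);
\draw [->] (0,-0.4) -- (0,3);
\draw [dashed] (4,0) arc (0:47:4);
\draw [dotted, thick] (3.2,2.4) -- (3.2,0);
\draw [ultra thick] (3.2,2.4) -- (4,0) -- (2.6,0);
\draw (3.2,2.4) -- (2.6,0);
\filldraw (3.2,2.4) circle (0.06cm) node[above right] {$z$};
\filldraw (4,0) circle (0.06cm) node[below] {$|z|$};
\filldraw (2.6,0) circle (0.06cm) node[below] {$a$};
\end{tikzpicture}
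\caption{The detour through $|z|$.}
\end{figure}

For $p>1$ one must also discard the frequencies where $\widehat{f} - \widehat{g}$ is large. We do so by cutting $f-g$ once, at height $\varepsilon$, and applying one half of \eqref{eq:basic} to each piece. This replaces the H\"older, level set and Hausdorff--Young steps. The exponent $p$ enters only through
$$ \int_{\mathbb{R}^n} \min\left\{ \frac{|f-g|}{\varepsilon}, \frac{|f-g|^2}{\varepsilon^2} \right\} dx \leq 1,$$
so \eqref{eq:new}, with its final summand, holds for all $f,g \in L^2$ and every $\varepsilon>0$ with this property.

Several ingredients are borrowed. Sorting frequencies by the sizes of $\widehat{f}$ and $\widehat{f} - \widehat{g}$, the rotation, and the bound used where $\widehat{f}$ is small are taken from \cite{steinerberger}. A related pointwise bound for a change of phase by an imaginary part appears in Waldspurger \cite[Lemma 3.2]{wald}. Cutting a function at a given height is the classical device from the proof of the Marcinkiewicz interpolation theorem \cite[Chapter I]{stein}.

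\section{Proofs}
\subsection{A Lemma.}
\begin{lemma} Let $1 \leq p < 2$, $u \in L^p \cap L^2$ and $E = \{ |\widehat{u}| > 2\|u\|_p \}$. Then
$$ \|\widehat{u}\|_{L^2(E)} \leq \|u\|_p.$$
\end{lemma}
\begin{proof}
We may assume $\|u\|_p = 1$. Write $u = v+w$ with $v = u \, 1_{\{|u|>1\}}$ and put $\theta = \|v\|_1$. Integrating $|v| + |w|^2 \leq |u|^p$ gives $\theta + \|w\|_2^2 \leq 1$. On $E$ we have $|\widehat{v}| \leq \theta \leq \theta |\widehat{u}|/2$ and hence $|\widehat{w}| \geq (1-\theta/2)|\widehat{u}|$. By Plancherel's theorem,
$$ (1-\theta/2)\, \|\widehat{u}\|_{L^2(E)} \leq \|w\|_2 \leq \sqrt{1-\theta} \leq 1 - \theta/2,$$
and we divide by $1-\theta/2 > 0$.
\end{proof}

\subsection{Proof of the Theorem}
\begin{proof}
Let $E = \{|\widehat{f} - \widehat{g}| > 2\varepsilon\}$. The Lemma gives $\|\widehat{f} - \widehat{g}\|_{L^2(E)} \leq \varepsilon$, and if $p=1$ then $E$ is a null set by \eqref{eq:basic}. By Plancherel's theorem and the triangle inequality in $L^2$, it therefore suffices to show that at every $\xi \notin E$
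$$ |\widehat{f} - \widehat{g}| \leq \big| |\widehat{f}| - |\widehat{g}| \big| + \sqrt{2}\, |J| + 2 |\widehat{f}| \, 1_{\{|\widehat{f}| \leq 2\varepsilon\}}.$$
If $|\widehat{f}(\xi)| \leq 2\varepsilon$, this follows from $|\widehat{f} - \widehat{g}| \leq (|\widehat{g}| - |\widehat{f}|) + 2|\widehat{f}|$. Otherwise, multiply $\widehat{f}(\xi)$ and $\widehat{g}(\xi)$ by the unimodular number $\overline{\widehat{f}(\xi)}/|\widehat{f}(\xi)|$. They become $a > 2\varepsilon$ and $z = x+iy$ with $y = J(\xi)$. Since $|a-z| \leq 2\varepsilon < a$, we have $x>0$, and so $0 \leq |z| - x \leq |y|$. Thus
\[ |a - z| \leq \big| a - |z| \big| + \big| (|z| - x) - iy \big| \leq \big| a - |z| \big| + \sqrt{2}\, |y|. \qedhere \]
\end{proof}

\subsection{Two Remarks on the Statement}\label{sec:square}
Neither remark is needed for the Theorem; they complete the comparison with \cite{steinerberger}.\\

\textit{The misprint.} For every $n$ and every $1 \leq p<2$, inequality \eqref{eq:old} fails if $\|J\|_2$ is replaced by $\|J\|_2^2$. Take $0 \neq \widehat{f} \in C_c^{\infty}(\mathbb{R}^n)$ and dilate $f$ so that $\|f\|_2 > \|f\|_p$. Let $g = e^{i\delta} f$ and $c = |1-e^{i\delta}|$, and let $\delta \rightarrow 0$. Then $|\widehat{f}| = |\widehat{g}|$, $\varepsilon = c\|f\|_p$, $\|J\|_2^2 \leq c^2\|f\|_2^2$ and
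$$ \int_{|\widehat{f}| \leq 10\varepsilon} |\widehat{f}|^2 \, d\xi \leq 100\, \varepsilon^2 \, \big|\{0 < |\widehat{f}| \leq 10 \varepsilon\}\big| = o(c^2).$$
The version with the square would give $c\|f\|_2 \leq c\|f\|_p + o(c)$, a contradiction.\\

\textit{Sums of squares.} In \cite{steinerberger}, \eqref{eq:old} is deduced from the intermediate bound
$$ \|f-g\|_2^2 \leq 2\big\| |\widehat{f}| - |\widehat{g}| \big\|_2^2 + \frac{6}{5} \|J\|_2^2 + 8 \int_{|\widehat{f}| \leq 10\varepsilon} |\widehat{f}|^2 \, d\xi + \varepsilon^2,$$
without $\varepsilon^2$ if $p=1$. Our argument yields this too: keep $E$ and separate the two cases at $|\widehat{f}| = 10\varepsilon$. In the first case $|\widehat{f} - \widehat{g}|^2 \leq 2(|\widehat{f}| - |\widehat{g}|)^2 + 8|\widehat{f}|^2$. In the second, $x > 8\varepsilon$ and $|y| \leq 2\varepsilon$, so $|z| - x \leq y^2/(2x) \leq |y|/8$ and
$$ |a-z|^2 = (a-x)^2 + y^2 \leq 2(a - |z|)^2 + \frac{33}{32}\, y^2.$$
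Integrating over the complement of $E$, and treating $E$ as before, gives the bound with $33/32$ in place of $6/5$.

\begin{thebibliography}{10}

\bibitem{akut} E. J. Akutowicz, On the determination of the phase of a Fourier integral, I, Trans. Amer. Math. Soc. 83 (1956), p. 179--192.

\bibitem{grohs} P. Grohs, S. Koppensteiner and M. Rathmair, Phase retrieval: uniqueness and stability, SIAM Review 62 (2020), p. 301--350.

\bibitem{hof} E. Hofstetter, Construction of time-limited functions with specified autocorrelation functions, IEEE Trans. Inform. Theory 10 (1964), p. 119--126.

\bibitem{railo} J. Railo, A note on the Fourier magnitude data and Sobolev embeddings, arXiv:2404.13329.

\bibitem{stein} E. M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton University Press, 1970.

\bibitem{steinerberger} S. Steinerberger, On the stability of Fourier phase retrieval, J. Fourier Anal. Appl. 28 (2022), Paper No. 29; arXiv:2004.06671.

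\bibitem{wald} I. Waldspurger, Phase retrieval with random Gaussian sensing vectors by alternating projections, arXiv:1609.03088.

\bibitem{walther} A. Walther, The question of phase retrieval in optics, Optica Acta 10 (1963), p. 41--49.

\end{thebibliography}
\end{document}
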